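# FINITE-MEMORY RULES FOR THE TWO-ARMED BANDIT, COMPARED BY THE NUMBER OF STATES USED

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Samuels [11] reports a suggestion of Cover that finite-memory rules for the two-armed bandit be compared by the number of states they use. We find the best exponential rate under this comparison, for rules of any finite memory length whose state is a function of the tosses.

Let the probabilities of heads be $0<p_2<p_1<1$, and put $q_i=1-p_i$ and $L=\max(p_1/p_2,\ q_2/q_1)$. With $m$ states, the best guaranteed limiting ratio of tosses of the better coin to tosses of the worse is $L^{m/2+o(m)}$. The exponent is half of what is possible when the memory length may be infinite. This rate is reached by Robbins' rule if $p_1+p_2\ge1$, and by a rule randomized in Samuels' manner otherwise.

Without randomization the best ratio is $L^{m/(2+2\kappa)+o(m)}$, for an explicit $\kappa$ which is positive exactly when $p_1+p_2<1$. In that region the rules we give are tuned to the values $p_1,p_2$. The minimax loss over all pairs of coins is $(0.278\ldots+o(1))/m$, with or without randomization.

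**2. The problem and the rules.** There are two coins, $A$ and $B$. In *case 1* their probabilities of heads are $p_1$ and $p_2$, and in *case 2* these are interchanged. Each toss is recorded as one of the four *letters* $AH, AT, BH, BT$. Robbins [10] asked for a large limiting proportion of heads when the choice of coin may depend only on the last $R$ letters. His rule was improved by Isbell [7] and by Smith and Pyke [12]. Samuels [11] improved all of these rules by randomization, and observed that a rule need not distinguish all $4^R$ records.

We make the count of states precise. A *machine* has finitely many states. In state $x$ it tosses $A$ with probability $a(x)$ and $B$ otherwise, and its next state is a function of $x$ and the letter obtained. It is *nonrandomized* if $a$ takes only the values 0 and 1. Its graph has one labelled edge out of $x$ for each letter that can occur at $x$. Loops and parallel edges are allowed, and a loop counts as a cycle. The machine has *finite memory* if, for some $R$, any two paths of length $R$ with the same labels end in the same state. No bound is placed on $R$.

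It would be no more general to ask only that such paths end in states with the same value of $a$. Indeed, extending both paths by the same letters shows that their end states have the same future behavior. Merging states with the same future behavior then gives a finite-memory machine. Thus the finite-memory machines with at most $m$ states describe the finite-memory rules that use at most $m$ states.

The *ratio* $\rho$ of a machine is the limiting number of tosses of the better coin per toss of the worse, minimized over the two cases and over the closed communicating classes in which it might start. Its *loss*, the shortfall of the limiting proportion of heads from $p_1$, is $(p_1-p_2)/(1+\rho)$. Let $\rho_m^*$ be the supremum of $\rho$ over finite-memory machines with at most $m$ states. Let $\rho_m$ be the supremum over the nonrandomized ones.

Cover and Hellman [3] dropped the restriction on memory length and allowed random changes of state. They showed that the supremum for $m$ states is then $L^{m-1}$. We know of no earlier bound on $\rho_m^*$ with a smaller exponential rate.

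We use the following rules.

*Robbins' rule.* Change coins whenever the last $r$ outcomes are tails.

*The rule $T(r,s)$, for $r\ge2$, $s\ge1$.* A *long block* consists of tossing one coin until $r$ consecutive tails appear. The other coin is then tested. It fails at its first tail and passes if it first gives $s$ heads. A fresh long block follows, with the tested coin if it passed and with the original coin if not. For $s\le r-2$ this is the $s$-test of [12]. We allow every $s$.

*The randomized $T(r,s)$.* As in [11], whenever a test is due, the original coin is tossed again with probability $b<1$. After a tail the test is still due. After a head the count of tails restarts.

*The rule $H(r,s)$, for $r,s\ge1$.* This is like $T(r,s)$, except that a long block ends after $r$ consecutive *heads*.

**Theorem 1.** *For all $0<p_2<p_1<1$ and $m\ge6$,*
$$L^{\lfloor m/2\rfloor-2}\le\rho_m^*\le L^{m/2+\varepsilon_m},\qquad \varepsilon_m=\tfrac12+4\sqrt m+\frac{4m}{\log_2m}.$$
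*The lower bound is given by Robbins' rule if $p_1+p_2\ge1$, and by the randomized $T(2,s)$ as $b\to1$ otherwise.*

Let $\kappa$ be the largest number such that
$$q_2\le Lq_1^{1+\kappa}\quad\text{and}\quad p_2\le Lp_1^{1+\kappa}.\tag{2.1}$$
Explicitly,
$$\kappa=\min\left\{\frac{\log(Lq_1/q_2)}{\log(1/q_1)},\ \frac{\log(Lp_1/p_2)}{\log(1/p_1)}\right\}.$$
Since $p_1q_1-p_2q_2=(p_1-p_2)(1-p_1-p_2)$, we have $L=q_2/q_1$ and $\kappa=0$ when $p_1+p_2\ge1$. Otherwise $L=p_1/p_2$ and $\kappa>0$.

**Theorem 2.** *For fixed $0<p_2<p_1<1$, as $m\to\infty$,*
$$\log\rho_m=\frac{m\log L}{2(1+\kappa)}+O\!\left(\frac{m\log\log m}{\log m}\right).$$
*This rate is attained by Robbins' rule if $p_1+p_2\ge1$. Otherwise it is attained by $T(r,s)$ or $H(r,s)$, the choice of rule and of $r,s$ depending on $p_1,p_2$.*

Randomization therefore saves asymptotically a factor $1+\kappa$ in states, and no more. The last theorem involves no tuning.

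**Theorem 3.** *Let $c_0=\max_{t>0}t/(1+e^t)=0.278\ldots$. Among finite-memory machines with at most $m$ states, the minimax loss over $0<p_2<p_1<1$ is $(c_0+o(1))/m$. It is attained to this accuracy by the nonrandomized Smith–Pyke rule $T(r,r-2)$ with $r=\lfloor m/4\rfloor+1$.*

**3. The performance of the rules.** Robbins' rule needs $2r$ states: the next coin, and the length of the current run of tails truncated at $r-1$. The last $r$ letters determine this state. Its ratio is $(q_2/q_1)^r$ ([10]; also [11], Section 3). Taking $r=\lfloor m/2\rfloor$ gives the lower bounds of Theorems 1 and 2 when $p_1+p_2\ge1$.

Each of the other rules can be run with $2(r+s)$ states, one for each coin and each stage of a long block or test. To check finite memory, consider the last $r+s+1$ letters. If they all involve one coin, the last $r$ belong to a long block and determine the state. Otherwise they contain a change of coin, which follows either a long block or a failed test. The two letters before the change show which:

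- In the $T$ rules they are two tails of one coin exactly when a long block has ended.
- In the $H$ rule the second is a head exactly when a long block has ended.

This fixes the state at the change, and hence all later states. So $R=r+s+2$ suffices.

Let $\lambda_i$ and $\sigma_i$ be the mean lengths of a long block and of a test of the coin with probability $p_i$. The coins used in successive long blocks form a two-state Markov chain with stationary probabilities proportional to $p_1^s$ and $p_2^s$. Hence, as in [11] and [12],
$$\rho=\frac{p_1^s\lambda_1+p_2^s\sigma_1}{p_2^s\lambda_2+p_1^s\sigma_2},\qquad\text{and so}\qquad \frac1\rho\le\Big(\frac{p_2}{p_1}\Big)^s\frac{\lambda_2}{\lambda_1}+\frac{\sigma_2}{\lambda_1}.\tag{3.1}$$
Here $\sigma_i\le1/q_i$. Without randomization, $\lambda_i=\sum_{j=1}^rz_i^{-j}$, where $z_i=q_i$ for $T(r,s)$ and $z_i=p_i$ for $H(r,s)$.

Randomizing $T(r,s)$ adds to $\lambda_i$ an amount $\mu_i$ satisfying $\mu_i=b(1+p_i\lambda_i+\mu_i)$. Thus $\mu_i=bq_i^{-r}/(1-b)$, and we recover Samuels' limit
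$$\rho\to(q_2/q_1)^r(p_1/p_2)^s\qquad(b\to1).\tag{3.2}$$
Taking $r=2$ and $s=\lfloor m/2\rfloor-2$ completes the lower bound of Theorem 1.

For Theorem 2, let $p_1+p_2<1$. Choose $T$ or $H$ so that the corresponding inequality in (2.1) is an equality, $z_2=Lz_1^{1+\kappa}$. Put
$$n=\lfloor m/2\rfloor,\qquad r=\left\lfloor\frac{n\log L}{\log(L/z_2)}\right\rfloor,\qquad s=n-r.$$
For large $m$ we have $r\ge2$ and $s\ge1$, and $z_1^r$ is within a constant factor of $L^{-n/(1+\kappa)}$. By (3.1),
$$1/\rho=O\big(L^{-s}(z_1/z_2)^r+z_1^r\big)=O\big(L^{-n}z_1^{-\kappa r}+z_1^r\big)=O\big(L^{-n/(1+\kappa)}\big).$$
This completes the lower bound of Theorem 2.

For $T(r,r-2)$ with $r\ge4$, put $\Delta=p_1-p_2$. Since $\lambda_i=(1-q_i^r)/(p_iq_i^r)$, we have $\lambda_2/\lambda_1\le(p_1/p_2)(q_1/q_2)^r$. The first term in the bound (3.1) is therefore at most
$$\big(p_2q_1/(p_1q_2)\big)^{r-3}\le e^{-4(r-3)\Delta}.$$
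For the second term, $\Delta\sigma_2\le\Delta/q_2\le p_1$ and $\lambda_1\ge\sum_{j=1}^r jp_1\ge p_1r^2/2$. Consequently, for all pairs of coins,
$$\frac{\Delta}{1+\rho}\le\frac{\Delta}{1+e^{4(r-3)\Delta}}+\frac2{r^2}\le\frac{c_0}{4(r-3)}+\frac2{r^2}.$$
The rule has $4r-4$ states, so it achieves the loss stated in Theorem 3.

Table I illustrates Theorems 1 and 2.

TABLE I
*Limiting factor by which the best ratio grows per state*

| $p_1$ | $p_2$ | Unrestricted memory length [3] | Finite memory, randomized | Finite memory, nonrandomized | Nonrandomized rule attaining it |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 5 | 2.236 | 2.236 | Robbins |
| 0.5 | 0.4 | 1.25 | 1.118 | 1.111 | $T$ |
| 0.5 | 0.1 | 5 | 2.236 | 1.384 | $T$ |
| 0.2 | 0.1 | 2 | 1.414 | 1.205 | $H$ |

**4. An upper bound for all rules.** Restricting a machine to a closed communicating class preserves finite memory and cannot lower $\rho$. So in this section and the next we assume that the machine is irreducible and that $\rho>0$. Let $\pi_i$ be its stationary distribution in case $i$. Let $w_i(e)$ be the probability of the edge $e$ in case $i$, and extend $w_i$ multiplicatively to paths. For every edge, $1/L\le w_1(e)/w_2(e)\le L$.

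We follow Hellman and Cover [6] in ordering the states by likelihood ratio and balancing the flow across a cut. Their argument allows a factor $L^2$ per state. We show that a set of states without cycles yields only about $L$ per state, and that finite memory leaves few disjoint cycles.

**Lemma 1.** *In a finite-memory machine, a family of vertex-disjoint cycles of length less than $K$ has fewer than $4^K$ members.*

*Proof.* Suppose that a nonempty word labels closed paths at both $x$ and $y$. So does its $R$-fold repetition, and hence $x=y$. Disjoint cycles therefore carry different words. There are fewer than $4^K$ words of length less than $K$. ∎

From now on $K=\lceil\frac14\log_2m\rceil$. Let $\nu$ be the largest number of vertex-disjoint cycles. For a finite-memory machine with at most $m$ states, Lemma 1 gives
$$\nu\le4^K+m/K\le4\sqrt m+4m/\log_2m.\tag{4.1}$$

Partition the states into $S^+,S^0,S^-$, where $S^+$ and $S^-$ are nonempty and *$S^0$ has $k$ states and contains no cycle*. A *descent* is a path from $S^+$ to $S^-$ whose interior states lie in $S^0$. An *ascent* is such a path from $S^-$ to $S^+$. Let $d_i(x)$ be the total $w_i$-weight of the descents from $x$, and $u_i(y)$ that of the ascents from $y$. Descents and ascents alternate in time, so their long-run frequencies agree:
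$$F_i:=\sum_{x\in S^+}\pi_i(x)d_i(x)=\sum_{y\in S^-}\pi_i(y)u_i(y)>0.\tag{4.2}$$

**Lemma 2.** *Fix $x\in S^+$ and $y\in S^-$, and write $d_i=d_i(x)$, $u_i=u_i(y)$.*

(a) $d_2u_1\le L^{k+3}d_1u_2$.

(b) *Let $d_1,u_1>0$ and $g_1,g_2\ge1$. Suppose that $w_2(e)\le Lw_1(e)^{g_1}$ for all edges of descents from $x$, and that $w_1(e)\le Lw_2(e)^{g_2}$ for all edges of ascents from $y$. Then*
$$(u_1/d_1)^{g_1}(d_2/u_2)^{g_2}\le(k^2+1)^{g_1+g_2-1}L^{k+3}.$$

*Proof.* Order $S^0$ so that every edge within it goes forward. Consider a pair consisting of a descent $\gamma$ from $x$ and an ascent $\delta$ from $y$. If they share a state of $S^0$, their *type* is $(v,v')$, where $v$ and $v'$ are the first and last such states. Otherwise their type is empty. There are at most $N=k^2+1$ types.

Delete from both paths the edges between $v$ and $v'$, and call what is left the *remainder* $(\gamma^\circ,\delta^\circ)$. For the empty type nothing is deleted, and there are at most $k+2$ edges. For the other types the remainder consists of four paths whose interior states are distinct from each other and from $v$. In either event it has at most $k+3$ edges.

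Fix a type. Let $C_i$ be the total $w_i$-weight of the paths in $S^0$ from $v$ to $v'$, with $C_i=1$ if $v=v'$ or the type is empty. Because of the ordering, inserting any two such paths into a remainder produces a pair of the same type. Every pair of that type arises exactly once in this way. Hence
$$\sum_{\text{pairs}}w_i(\gamma)w_j(\delta)=C_iC_j\sum_{\text{remainders}}w_i(\gamma^\circ)w_j(\delta^\circ).\tag{4.3}$$
The factor $C_iC_j$ is the same for $(i,j)=(2,1)$ and $(1,2)$. Corresponding terms on the right differ by a factor of at most $L^{k+3}$. Summing over types proves (a).

For (b), fix a type which contributes at least $d_2u_1/N$ to $d_2u_1$. The descents from $x$ through $v$ and $v'$ have total $w_2$-weight at most $C_2$, since the total weights of their initial and final parts are probabilities. The contribution of the type is therefore at most $C_2u_1$, and likewise at most $d_2C_1$. These bounds also hold for the empty type. Thus
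$$d_2\le NC_2,\qquad u_1\le NC_1.$$
For every remainder of this type, $d_1\ge C_1w_1(\gamma^\circ)$ and $u_2\ge C_2w_2(\delta^\circ)$. It follows that
$$u_1/d_1\le N/w_1(\gamma^\circ),\qquad d_2/u_2\le N/w_2(\delta^\circ).\tag{4.4}$$
A ratio of sums is at most the largest ratio of corresponding terms. So by (4.3) some remainder satisfies
$$\frac{u_1d_2}{d_1u_2}\le N\,\frac{w_2(\gamma^\circ)\,w_1(\delta^\circ)}{w_1(\gamma^\circ)\,w_2(\delta^\circ)}.$$
Multiply this by the inequalities (4.4), raised to the powers $g_1-1$ and $g_2-1$. The left side of (b) is then seen to be at most
$$N^{g_1+g_2-1}\,\frac{w_2(\gamma^\circ)}{w_1(\gamma^\circ)^{g_1}}\cdot\frac{w_1(\delta^\circ)}{w_2(\delta^\circ)^{g_2}}\le N^{g_1+g_2-1}L^{k+3}.\qquad∎$$

**Lemma 3.** *Every irreducible machine with $m$ states, of finite memory or not, satisfies $\rho\le L^{(m+1)/2+\nu}$.*

*Proof.* Number the states $1,\dots,m$ so that $\Lambda(x)=\pi_1(x)/\pi_2(x)$ is nondecreasing. Suppose that $i<j$ and that $S^0=\{i+1,\dots,j-1\}$ contains no cycle. Take $S^-=\{1,\dots,i\}$ and $S^+=\{j,\dots,m\}$. By (4.2) and Lemma 2(a),
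$$F_2F_1=\sum_{x\in S^+,\,y\in S^-}\pi_2(x)\pi_1(y)d_2(x)u_1(y)\le\frac{\Lambda(i)}{\Lambda(j)}\,L^{j-i+2}\,F_1F_2.$$
Thus $\Lambda(j)/\Lambda(i)\le L^{j-i+2}$.

Start at $i=1$. Step to the least $j>i$ for which $\{i+1,\dots,j\}$ contains a cycle, or to $m$ if there is none. Repeat until $m$ is reached. The inequality applies to each step. The cycles found are disjoint, so there are at most $\nu+1$ steps, and
$$\Lambda(m)/\Lambda(1)\le L^{m-1+2(\nu+1)}.$$
Finally, multiplying the limiting ratios for the two cases gives
$$\rho^2\le\frac{\sum\pi_1(x)a(x)}{\sum\pi_2(x)a(x)}\cdot\frac{\sum\pi_2(x)(1-a(x))}{\sum\pi_1(x)(1-a(x))}\le\frac{\Lambda(m)}{\Lambda(1)}.\qquad∎$$

Lemma 3 and (4.1) complete the proof of Theorem 1.

To complete Theorem 3, let $t$ maximize $t/(1+e^t)$, and take $p_1=(1+t/m)/2$ and $p_2=(1-t/m)/2$. Since $\varepsilon_m=o(m)$ does not depend on the coins, $(m/2+\varepsilon_m)\log L\to t$. At this pair, every finite-memory machine with at most $m$ states has loss at least
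$$\frac{t/m}{1+e^{t+o(1)}}=\frac{c_0+o(1)}m.$$

**5. An upper bound for nonrandomized rules.** Let the machine be nonrandomized, of finite memory, and with at most $m$ states, where $m$ is large. In this section $c$ and all implied constants depend only on $p_1,p_2$. A nonrandomized machine has to spend states in order to make its tests rare. We account for this by distorting the likelihood ratio.

Put $X_i(x)=-\log\pi_i(x)$. By the definition of $\rho$,
$$X_1(x)>\log\rho\ \text{ if $x$ tosses }B,\qquad X_2(x)>\log\rho\ \text{ if $x$ tosses }A.\tag{5.1}$$
Every edge has probability at least $\eta=\min(p_2,q_1)$. Set $E=\log\rho-K\log(1/\eta)$. We may assume $E>\log m$, since otherwise $\log\rho=O(\log m)$.

If $x'$ can be reached from $x$ in at most $K$ steps, then $\pi_i(x')\ge\eta^K\pi_i(x)$. By (5.1), therefore:

(5.2) *If $X_1(x)<E$, every state within $K$ steps from $x$ tosses $A$. If $X_2(y)<E$, every state within $K$ steps from $y$ tosses $B$.*

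Define a concave increasing function $G$, and a function $\Phi$ on the states, by
$$G(t)=t+\kappa\min(t,E),\qquad\Phi(x)=G(X_2(x))-G(X_1(x)).$$
Some state has $X_1\le\log m$. By (5.1) it tosses $A$ and has $X_2>E$, so there $\Phi\ge(1+\kappa)(E-\log m)$. Together with the symmetric statement, this gives
$$\max\Phi-\min\Phi\ge2(1+\kappa)(E-\log m).\tag{5.3}$$

Starting from $\min\Phi$, lay off as many consecutive open intervals of length $K\log L$ as fit in $[\min\Phi,\max\Phi]$. Let their number be $J$. For one such interval $(\alpha,\beta)$, let $S^-$, $S^0$ and $S^+$ consist of the states with $\Phi\le\alpha$, $\alpha<\Phi<\beta$ and $\Phi\ge\beta$ respectively. Put
$$k=|S^0|,\qquad f(x)=\exp\left(-\frac{\operatorname{dist}(\Phi(x),[\alpha,\beta])}{1+\kappa}\right),\qquad M=\sum_xf(x),$$
the sum being over all states.

**Lemma 4.** *With fewer than $4^K$ exceptions, the intervals satisfy $k\ge K-c\log\big(K(1+M)\big)$.*

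*Proof.* The inequality is trivial if $k\ge K$. By Lemma 1, fewer than $4^K$ intervals have $k<K$ and a cycle in $S^0$. Assume, then, that $k<K$ and that $S^0$ contains no cycle.

By (4.2) there are $x\in S^+$ and $y\in S^-$ with
$$\pi_2(x)d_2(x)\ge F_2f(x)/M,\qquad\pi_1(y)u_1(y)\ge F_1f(y)/M.$$
In particular $d_i=d_i(x)$ and $u_i=u_i(y)$ are positive. Since $F_2\ge\pi_2(y)u_2$ and $F_1\ge\pi_1(x)d_1$,
$$\begin{aligned}X_2(x)-X_2(y)&\le\log(d_2/u_2)+\log(M/f(x)),\\ X_1(y)-X_1(x)&\le\log(u_1/d_1)+\log(M/f(y)).\end{aligned}\tag{5.4}$$

Let $g_1$ and $g_2$ be the right derivatives of $G$ at $X_1(x)$ and $X_2(y)$. Each is $1$ or $1+\kappa$. We check the hypotheses of Lemma 2(b). If $g_1=1$, the condition on descents follows from the definition of $L$. If $g_1>1$, then $X_1(x)<E$. A descent has at most $K$ edges, so by (5.2) descents from $x$ use only coin $A$, and the condition is (2.1). The condition on ascents follows symmetrically.

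By concavity, (5.4) and Lemma 2(b), and because $M/f\ge1$,
$$\begin{aligned}\Phi(x)-\Phi(y)&\le g_2\big(X_2(x)-X_2(y)\big)+g_1\big(X_1(y)-X_1(x)\big)\\&\le(k+3)\log L+(1+2\kappa)\log(k^2+1)+(1+\kappa)\log\frac{M^2}{f(x)f(y)}.\end{aligned}$$
The last term equals $2(1+\kappa)\log M+(\Phi(x)-\beta)+(\alpha-\Phi(y))$. Cancelling $\Phi(x)-\Phi(y)$ leaves
$$K\log L=\beta-\alpha\le(k+3)\log L+(1+2\kappa)\log(k^2+1)+2(1+\kappa)\log M.$$
As $k<K$ and $K\ge2$, this proves the lemma. ∎

Now index the intervals by $j=1,\dots,J$. The contributions of a fixed state to the sums $M_j$ are at most 1 and decrease geometrically on either side of its value of $\Phi$. Hence $\sum_jM_j=O(m)$.

Suppose that $JK>m$. Then the average of the $M_j$ is $O(K)$. The sets $S^0$ for different intervals are disjoint, so Lemma 4 and Jensen's inequality give
$$m\ge\sum_jk_j\ge JK-4^KK-O(J\log K).$$
Thus, whether or not $JK>m$,
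$$JK\le m+O(m\log\log m/\log m).$$
Finally, $\max\Phi-\min\Phi<(J+1)K\log L$ and $E=\log\rho-O(\log m)$. Substituting in (5.3),
$$2(1+\kappa)\log\rho\le m\log L+O(m\log\log m/\log m).$$
This completes the proof of Theorem 2.

**6. Related problems.** The halving of the exponent is caused by finite memory, and not by our requirement that the state be updated deterministically. To see this, arrange $m$ states in a row. At an interior state choose either coin with probability $\frac12$. Move up on $AH$ and down on $BH$ (if $L=q_2/q_1$, up on $BT$ and down on $AT$ instead), and otherwise stay. At the top state toss $B$ with probability $\epsilon$, and move down exactly when $B$ is tossed. Treat the bottom state symmetrically. Detailed balance gives $\rho\to L^{m-2}$ as $\epsilon\to0$. This adaptation of the Cover–Hellman counter has a loop at every state, which Lemma 1 forbids under finite memory once $m$ is large.

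When $p_1+p_2=1$, formula (3.5) of [11] gives the limiting ratio $L^{r+s}$ for every randomized Smith–Pyke rule with run length $r$ and test length $s$, the memory wheel included. Each can be run with $2(r+s)$ states. By Theorem 1, any finite-memory rule reaching that ratio, even at one such pair of coins, needs $(2-o(1))(r+s)$ states as $r+s\to\infty$.

Several ingredients are borrowed, besides the ordering argument of [6]. Our finite-memory machines are the definite automata of [9], with impossible transitions omitted, and the fact behind Lemma 1 is standard for them. Exchanging parts of two intersecting paths is a device familiar from Karlin and McGregor [8]. Berg, Ordentlich and Shayevitz [1] bound the error of deterministic machines for hypothesis testing by using both the least transition probability and the last common state of two walks. The use of a rare run in place of a small probability, as in $H(r,s)$, is also old; see [5] and the survey [2] for deterministic substitutes for randomization. Geiger, Eloy and Wyart [4] compare rules of memory length $R$ with unrestricted machines, but charge the former for all $4^R$ records.

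Our bounds are informative only for large $m$, and we have not determined the true size of the error terms. We also leave open whether every finite-memory machine with $m$ states is dominated, simultaneously for all pairs of coins and up to a factor $L^{o(m)}$, by a single limit (3.2) with $2(r+s)\le m$.
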